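# The Sharp Rate and the Leading Error Term of Laplacian Semi-Supervised Learning at Low Labeling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the uniform error of Laplacian learning on a random geometric graph with $n$ points in $\mathbb R^d$, length scale $\varepsilon$ and labeling rate $\beta$. Calder, Slepčev and Thorpe bounded this error by $\varepsilon\beta^{-1/2}+(n\varepsilon^{d+2})^{-1/2}$, up to logarithms, when $n\varepsilon^{d+2}\gg\log n$. Under the same assumptions on the data we prove the bound $C(\varepsilon\beta^{-1/2}+(n\varepsilon^d)^{-1})$, without logarithms, as soon as $n\varepsilon^d\ge K\log n$. When $n\varepsilon^d\gg\log n$ and this bound is large compared with $\varepsilon$, we also compute the leading term of the error in the uniform norm. It is the sum of a penetration term, caused by the sparsity of the labels, and a density-dependent bias, caused by the sparsity of the graph. Both are explicit, and they show that the rate is attained. The same results hold for labels placed near the boundary.

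## 1 Introduction

Labels usually cost far more than the data they describe, and semi-supervised learning compensates for their scarcity with the geometry of the unlabeled points. A standard method joins nearby points of a data set $\Omega_n$ by weighted edges and extends the labels, known on a subset $\Gamma_n$, to a function $u_n$ that is harmonic on the rest of the graph. This is the Laplacian learning algorithm of Zhu, Ghahramani and Lafferty [19].

If labels are too rare, $u_n$ is almost constant away from them [16, 18]. Calder, Slepčev and Thorpe [8] studied this transition on a random geometric graph with length scale $\varepsilon$, when the points of a subdomain are labeled with probability $\beta$. They showed that the labels are forgotten if $\beta\ll\varepsilon^2$. For $\beta\gg\varepsilon^2$ their main theorem compares $u_n$ with the solution $u$ of a weighted Laplace equation, and gives with high probability

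$$\max_{\Omega_n}|u_n-u|\lesssim \frac{\varepsilon}{\sqrt\beta}\log\frac{\sqrt\beta}{\varepsilon}+\sqrt{\frac{\log n}{n\varepsilon^{d+2}}}.\tag{1.1}$$

The proof needs pointwise consistency of the graph Laplacian. They asked whether rates persist down to the connectivity scale $n\varepsilon^d\asymp\log n$.

Other uniform estimates for graph Laplacians, such as [7, 13], also require length scales well above connectivity, as do the $L^1$ rates for Poisson learning in [5]. Rates down to the connectivity scale are known for Lipschitz learning [6]. For the Laplacian on sparse graphs, the closest work is that of Armstrong and Venkatraman [1, 2]. They treat Poisson clouds of constant density and any fixed supercritical mean degree, with Dirichlet data on a full boundary layer. They obtain $L^2$ errors of order $\varepsilon$, up to a logarithm when $d=2$, and interior pointwise bounds for eigenvectors. Sparse labels and variable densities are not covered there.

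In this paper we replace (1.1) by

$$\max_{\Omega_n}|u_n-u|\lesssim \frac{\varepsilon}{\sqrt\beta}+\frac1{n\varepsilon^d}\qquad\text{for }n\varepsilon^d\ge K\log n,$$

and we identify the coefficient of each term. This is done for both labeling models of [8].

The proofs use no random walks. We first show that a function which is Lipschitz at scale $\varepsilon$ can be corrected, by a uniform amount $O(\varepsilon+1/(n\varepsilon^d))$, so that its graph Laplacian is essentially the expected one. We then condition on the unlabeled points and replace the labels by their average, which is a killing potential.

Several ideas are borrowed. That many small Dirichlet obstacles act as a potential is classical [10, 12, 17]. The correction is a perturbed test function in the sense of Evans [11]. To bound it we combine Aubin–Nitsche duality [9] with the principle of Avellaneda and Lin [4] that solutions inherit regularity from the limiting equation.

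Section 2 states the results. The error bound is proved in Section 3 and the leading term is computed in Section 4. Section 5 concludes, and Appendix A collects the probabilistic tools.

## 2 Setting and Main Results

We work in the setting of [8].

**(A1)** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain of class $C^3$. The data set $\Omega_n$ consists of $n$ independent samples from $d\mu=\rho\,dx$, where $\rho\in C^2(\overline\Omega)$ is positive on $\overline\Omega$.

**(A2)** The labels are values of a function $g\in C^3(\overline\Omega)$.

**(A3)** The kernel $\eta:\mathbb R^d\to[0,\infty)$ is a non-increasing function of $|z|$. It is at least $1$ for $|z|\le1$ and vanishes for $|z|\ge2$.

We write $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$, and likewise for other kernels. Set

$$N=n\varepsilon^d,\qquad C_\eta=\int\eta\,dz,\qquad \sigma=\int z_1^2\eta\,dz,\qquad J(r)=\int_{\mathbb R^{d-1}}\eta(z',r)\,dz',$$

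and $\partial_\delta\Omega=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\delta\}$. Each $x\in\Omega_n$ joins the labeled set $\Gamma_n$ independently with probability $b(x)$. For $\beta\in(0,1]$ there are two choices.

**Model 1.** $b=\beta1_{\widetilde\Omega}$, where $\widetilde\Omega\subset\subset\Omega$ is nonempty, open and of class $C^3$. We let $S$ be the closure of $\widetilde\Omega$.

**Model 2.** $b=\beta1_{\partial_\delta\Omega}$, where $0<\delta\le\varepsilon$. We let $S=\partial\Omega$.

The Laplacian learning solution $u_n=\mathcal H_ng$ equals $g$ on $\Gamma_n$ and satisfies

$$\mathcal L_nu_n(x):=\frac1{n\varepsilon^2}\sum_{y\in\Omega_n}\eta_\varepsilon(x-y)(u_n(x)-u_n(y))=0\qquad\text{for }x\in X:=\Omega_n\setminus\Gamma_n.$$

Its continuum counterpart $u=\mathcal Hg$ equals $g$ on $S$ and satisfies

$$\Delta_\rho u:=\rho^{-2}\operatorname{div}(\rho^2\nabla u)=0\qquad\text{in }\Omega\setminus S.$$

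In Model 1, continuum problems carry the homogeneous Neumann condition on $\partial\Omega$ unless another condition is specified. The labeling rate enters through the *penetration length*

$$\ell=\sqrt{\frac{\sigma}{2C_\eta}}\,\frac{\varepsilon}{\sqrt\beta}\quad\text{(Model 1)},\qquad\qquad \ell=\frac{\sigma}{2m}\,\frac{\varepsilon^2}{\beta\delta}\quad\text{(Model 2)},$$

where $m=\frac\varepsilon\delta\int_0^{\delta/\varepsilon}\int_{-s}^\infty J(r)\,dr\,ds\in[C_\eta/2,C_\eta]$. In both models $\ell\ge c\varepsilon$.

### 2.1 The error bound

**Theorem 2.1 (Models 1 and 2, Rate).** *Assume (A1–3) and either model. For every $k>0$ there are $C,K,\varepsilon_0>0$, independent of $n,\varepsilon,\beta,\delta$, with the following property. If $\varepsilon\le\varepsilon_0$, $\ell\le1$ and $n\varepsilon^d\ge K\log n$, then with probability at least $1-Cn^{-k}$ the solution $u_n$ is unique and*

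$$\max_{\Omega_n}|u_n-u|\le C\Big(\ell+\frac1{n\varepsilon^d}\Big).\tag{2.1}$$

**Remark 2.2.** The rates of [8] require $n\varepsilon^{d+2}\gtrsim\log n$, and in that range (2.1) reads simply $C\ell$. In Model 1 this removes both the logarithm and the second term of (1.1). In Model 2 it removes the factor $\max\{1,(\log n/(n\varepsilon^{d+4}))^{1/2}\}$ from the bound of [8]. Below that range, [8] proves only $L^2$ convergence without a rate, in Model 1, when $n\beta\varepsilon^d\gg\log n$. Theorem 2.1 needs no such condition, so almost all vertices may have no labeled neighbor.

In Model 1 the choice $\varepsilon=(\sqrt\beta/n)^{1/(d+1)}$, when admissible, gives the error $(n\beta^{d/2})^{-1/(d+1)}$. Optimizing (1.1) gives $(n\beta^{1+d/2})^{-1/(d+4)}$, up to logarithms.

### 2.2 The leading term

Two profiles appear in the error. In Model 1, let $j=\partial_{\mathbf n}(u-g)$ on $\partial\widetilde\Omega$, where $\mathbf n$ points out of $\widetilde\Omega$ and the derivative is taken from outside. Extend $j$ continuously to $S$. In Model 2, let $j=-\partial_{\mathbf n}u$ on $\partial\Omega$, where $\mathbf n$ points out of $\Omega$. The first profile is

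$$w_1=\mathcal H\big(j\,e^{-\operatorname{dist}(\cdot,\partial\widetilde\Omega)/\ell}\big)\quad\text{(Model 1)},\qquad\qquad w_1=\mathcal Hj\quad\text{(Model 2)}.$$

On $\Omega\setminus S$ it does not depend on $\ell$. Next, with $\hat\eta(y)=\int e^{-iy\cdot z}\eta(z)\,dz$, set

$$\kappa=\frac1{d(2\pi)^d}\int_{\mathbb R^d}\frac{|\nabla\hat\eta|^2}{C_\eta-\hat\eta}\,dy\in(0,\infty).$$

The integral converges because the integrand is bounded near $0$ and $\nabla\hat\eta\in L^2$. The second profile solves

$$-\operatorname{div}(\rho^2\nabla w_2)=\frac{2\kappa}{\sigma}\nabla\rho\cdot\nabla u\ \text{ in }\Omega\setminus S,\qquad w_2=0\ \text{ on }S.\tag{2.2}$$

**Theorem 2.3 (Models 1 and 2, Leading term).** *Assume (A1–3) and either model. Let the parameters depend on $n$ in such a way that $\ell\to0$, $N/\log n\to\infty$ and $\varepsilon=o(\ell+1/N)$. Then, almost surely,*

$$\max_{\Omega_n\setminus\Gamma_n}\Big|u_n-u-\ell\,w_1-\frac{w_2}{n\varepsilon^d}\Big|=o\Big(\ell+\frac1{n\varepsilon^d}\Big).\tag{2.3}$$

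**Corollary 2.4.** *Under the assumptions of Theorem 2.3, the following hold almost surely.*

*(i) If $j\not\equiv0$ on $\partial S$ and $\nabla\rho\cdot\nabla u\not\equiv0$ in $\Omega\setminus S$, then $\max_{\Omega_n}|u_n-u|\ge c(\ell+1/N)$ for all large $n$.*

*(ii) If $N\ell\to\infty$, then $\ell^{-1}\max_{\Omega_n}|u_n-u|\to\max_{\partial S}|j|$.*

**Remark 2.5.** Equation (2.2) describes the first order effect of replacing the conductivity $\frac\sigma2\rho^2$ by $\frac\sigma2\rho^2-\kappa\rho/N$. Sparse parts of the graph conduct less than the limiting equation predicts, and raising $\beta$ does not remove the resulting bias.

## 3 The Error Bound

Section 3.1 expands the nonlocal Laplacian. Sections 3.2 and 3.3 deal with the randomness of the graph, and Sections 3.4 and 3.5 with the labels. The pieces are combined in Section 3.6.

We say that an event holds *with high probability* (w.h.p.) if, for any prescribed $k$ and sufficiently large $K$, it has probability at least $1-Cn^{-k}$. Constants may depend on $k$ and on the fixed data, and $\varepsilon$ is always small. We write

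$$\tau=\varepsilon+1/N,\qquad \omega=\sqrt{\log n/N}\le K^{-1/2},\qquad \varsigma=1/(4d+4).$$

We replace $\Omega_n$ by a Poisson process of intensity $n\mu$. Conditioning it to have $n$ points multiplies failure probabilities by at most $C\sqrt n$, so w.h.p. statements transfer to the original model. Now $X$ and $\Gamma_n$ are independent Poisson processes with intensities $n(1-b)\mu$ and $nb\mu$. Put $\mu_n=\frac1n\sum_{x\in\Omega_n}\delta_x$ and $\tilde\mu=\mu_n-\mu$.

We use maximum principles, interior gradient estimates and Schauder estimates as in [14, Chapters 3, 6 and 8]. In particular $u\in C^{2,\alpha}(\overline{\Omega\setminus S})$ for all $\alpha<1$. We also use the $W^{1,p}$ theory of the Neumann problem [3]: for $1<p<\infty$, the form $\int\rho^2\nabla\psi\cdot\nabla\phi$ induces an isomorphism from $W^{1,p}(\Omega)/\mathbb R$ onto the dual of $W^{1,p'}(\Omega)/\mathbb R$.

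### 3.1 Pointwise expansions of the nonlocal Laplacian

For a measure $\nu$ on $\Omega$ define

$$k_\varphi(x,y)=\varepsilon^{-2}\eta_\varepsilon(x-y)(\varphi(x)-\varphi(y)),\qquad \mathcal L^\nu\varphi(x)=\int k_\varphi(x,y)\,d\nu(y),$$

and the symmetric form $\mathcal E^\nu(\varphi,\phi)=\int\phi\,\mathcal L^\nu\varphi\,d\nu$. We write $\mathcal L_n,\mathcal E_n$ when $\nu=\mu_n$, and $\mathcal L_\varepsilon,\mathcal E_\varepsilon$ when $\nu=\mu$.

Fix $t\in C^2(\overline\Omega)$, positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$, and extend the normal derivative by $\partial_{\mathbf n}=-\nabla t\cdot\nabla$. Let $\gamma(r)=\int_r^\infty sJ(s)\,ds$, so that $\int_0^\infty\gamma=\sigma/2$. In the next lemma, derivatives in the error terms stand for their suprema over $\Omega\cap B(x,C\varepsilon)$.

**Lemma 3.1.** *(i) There is a kernel $\lambda\ge0$ supported in $\overline B(0,2)$, with $\int\lambda=\sigma/2$ and $\lambda\ge c$ on $B(0,3/4)$, for which the following holds. If $\varphi$ is Lipschitz and $\Delta_\rho\varphi$ is a bounded function plus a bounded surface density on $\partial\widetilde\Omega$, then*

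$$\mathcal L_\varepsilon\varphi=-\lambda_\varepsilon*(\rho\Delta_\rho\varphi)+O(\varepsilon|\nabla\varphi|)\quad\text{in }\Omega\setminus\partial_{2\varepsilon}\Omega.\tag{3.1}$$

*(ii) If $\varphi$ is $C^2$ near $\partial\Omega$, then*

$$\mathcal L_\varepsilon\varphi=\varepsilon^{-1}\rho\,\gamma(t/\varepsilon)\,\partial_{\mathbf n}\varphi+O(|\nabla\varphi|+|\nabla^2\varphi|)\quad\text{in }\partial_{2\varepsilon}\Omega.\tag{3.2}$$

*If $\partial_{\mathbf n}\varphi=0$ on $\partial\Omega$, the first term is absorbed by the second.*

*(iii) There is $\mathcal J:\mathbb R\to[0,C]$, supported in $[-3,3]$ and with $\int\mathcal J\le C\varepsilon$, such that for $x$ in a fixed neighborhood of $\partial\Omega$, $r=t(x)/\varepsilon$ and bounded $F$,*

$$\Big|\int_\Omega\eta_\varepsilon(x-y)F\big(\tfrac{t(y)}\varepsilon\big)dy-\int_0^\infty J(r-s)F(s)\,ds\Big|\le\int_0^\infty\mathcal J(r-s)|F(s)|\,ds.\tag{3.3}$$

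*Proof.* (i) Let $\lambda$ be radial, zero for $|z|\ge2$, with $\lambda'(r)=-|\partial B_r|^{-1}\int_{|z|>r}\eta$. Then $\Delta\lambda=\eta-C_\eta\delta_0$, and testing with $z_1^2$ gives $\int\lambda=\sigma/2$. For $h(y)=\rho(y)(\varphi(y)-\varphi(x))$ we get $\mathcal L_\varepsilon\varphi(x)=-(\lambda_\varepsilon*\Delta h)(x)$. It remains to note that $\Delta h=\rho\Delta_\rho\varphi+(\varphi-\varphi(x))\Delta\rho$.

(ii) Expand $\varphi$ to first order and freeze $\rho$. Inside $B(0,2)$, the set $\varepsilon^{-1}(\Omega-x)$ differs from the half space $\{z\cdot\nabla t>-t/\varepsilon\}$ by a volume $O(\varepsilon)$. The integral of $z\eta$ over this half space is $\gamma(t/\varepsilon)\nabla t$.

(iii) Take $e_d=\nabla t(x)$, write $y=x+\varepsilon z$, and replace the coordinate $z_d$ by $s=t(y)/\varepsilon$. The Jacobian is $1+O(\varepsilon)$, and $z_d=s-r+O(\varepsilon)$. By the monotonicity of $\eta$, (3.3) holds with

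$$\mathcal J(r)=C\varepsilon1_{|r|\le3}+J((|r|-C\varepsilon)_+)-J(|r|+C\varepsilon).\qquad\square$$

### 3.2 Estimates on random graphs

Partition $\Omega$ into the Voronoi *cells* $Q$ of a maximal $\varepsilon/10$-separated set of *centers* $z_Q\in\Omega$. Then $|Q|\asymp\varepsilon^d$. Let $Q^*=\Omega\cap B(z_Q,3\varepsilon)$. Two cells are *adjacent* if their centers are within $\varepsilon/2$, in which case $\eta_\varepsilon\ge\varepsilon^{-d}$ between their points. Cells at distance $O(\varepsilon)$ are joined by chains of $O(1)$ adjacent cells.

Call $\nu$ *regular* if $\mu(Q)/4\le\nu(Q)\le2\mu(Q)$ for all $Q$. By (A.2), $\mu_n$ is regular w.h.p. Given $\nu$, let $\bar\phi$ be the function on $\Omega$ that equals the $\nu$-average $\bar\phi_Q$ of $\phi$ on each $Q$. Define $D\phi\ge0$ by

$$(D\phi)^2=\varepsilon^{-2-2d}\iint_{Q^*\times Q^*}(\phi(x)-\phi(y))^2\,d\nu(x)\,d\nu(y)\quad\text{on }Q.$$

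Let $I\phi=\sum_Q\bar\phi_Q\zeta_Q$, where $\{\zeta_Q\}$ is a partition of unity subordinate to the balls $B(z_Q,\varepsilon/5)$ with $|\nabla\zeta_Q|\le C/\varepsilon$. For regular $\nu$, the triangle inequality along chains gives

$$\mathcal E^\nu(\phi,\phi)\asymp\int(D\phi)^2dx,\qquad |\nabla I\phi|+\varepsilon^{-1}|I\phi-\bar\phi|\le CD\phi,\qquad \int_Q(\phi-\bar\phi)^2d\nu\le C\varepsilon^2\int_Q(D\phi)^2dx.\tag{3.4}$$

Write $\|f\|_{x,r}^2=r^{-d}\int_{\Omega\cap B(x,r)}f^2\,dy$. For $r\ge\varepsilon$, the Poincaré inequality for $I\phi$ and (3.4) yield

$$\inf_{a\in\mathbb R}\|\bar\phi-a\|_{x,r}\le Cr\|D\phi\|_{x,Cr}.\tag{3.5}$$

**Lemma 3.2.** *Let $\nu$ be regular, and suppose $|\mathcal E^\nu(e,\phi)|\le\int F\,D\phi\,dx$ for all $\phi$. Then for $r\ge\varepsilon$ and $a\in\mathbb R$,*

$$\|De\|_{x,r}\le C\big(r^{-1}\|\bar e-a\|_{x,Cr}+\varepsilon r^{-1}\|De\|_{x,Cr}+\|F\|_{x,Cr}\big).$$

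*Proof.* We may take $a=0$. Let $\zeta$ be a cutoff equal to $1$ on $B(x,5r)$ and supported in $B(x,6r)$, with $|\nabla\zeta|\le C/r$. Integrating the identity

$$(\zeta e(y)-\zeta e(y'))^2=(e(y)-e(y'))(\zeta^2e(y)-\zeta^2e(y'))+e(y)e(y')(\zeta(y)-\zeta(y'))^2$$

gives $\|D(\zeta e)\|_2^2\le C\int F\,D(\zeta^2e)+C\mathsf m^2$, where $\mathsf m^2=r^{-2}\int_{B(x,Cr)}e^2d\nu$. Also $\|D(\zeta^2e)\|_2\le\|D(\zeta e)\|_2+C\mathsf m$. Apply Young's inequality, and bound $\mathsf m$ using the last part of (3.4). $\square$

Unless stated otherwise, $\bar\phi$ and $D\phi$ now refer to $\nu=\mu_n$. For a bounded deterministic function $\varphi$ on $\Omega$, define on each cell $Q$

$$[\varphi]=\varepsilon^{-1}\operatorname{osc}_{Q^*}\varphi,\qquad \Lambda_\varphi=\varepsilon\sup_Q|\mathcal L_\varepsilon\varphi|\le C[\varphi],\qquad \mathcal M\varphi=\mathcal L_\varepsilon\varphi-\frac1{\mu_n(Q)}\int_Q\mathcal L_\varepsilon\varphi\,d\tilde\mu.$$

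Thus $\int_Q\mathcal M\varphi\,d\mu_n=\int_Q\mathcal L_\varepsilon\varphi\,d\mu$. The residual $R_\varphi(\phi)=\int(\mathcal L_n\varphi-\mathcal M\varphi)\phi\,d\mu_n$ equals

$$R_\varphi(\phi)=\int\phi\,(\mathcal L_n-\mathcal L_\varepsilon)\varphi\,d\mu_n+\sum_Q\bar\phi_Q\int_Q\mathcal L_\varepsilon\varphi\,d\tilde\mu.\tag{3.6}$$

When taking expectations we use (3.6) as the definition, with $\bar\phi_Q$ the $\mu$-average if $Q$ is empty. The quantities $Y_{QQ'}=\iint_{Q\times Q'}k_\varphi\,d(\mu_n^{\otimes2}-\mu^{\otimes2})$ are antisymmetric and vanish unless $Q'\subset Q^*$. Hence

$$R_\varphi(\phi)=\sum_Q\Big(\int_Q(\phi-\bar\phi)(\mathcal L_n-\mathcal L_\varepsilon)\varphi\,d\mu_n+\frac12\sum_{Q'}Y_{QQ'}(\bar\phi_Q-\bar\phi_{Q'})\Big).\tag{3.7}$$

Define $\xi_\varphi$ on $Q$ by

$$[\varphi]\,\xi_\varphi=\varepsilon\Big(\varepsilon^{-d}\int_Q|(\mathcal L_n-\mathcal L_\varepsilon)\varphi|^2d\mu_n\Big)^{1/2}+\varepsilon^{1-d}\sum_{Q'}|Y_{QQ'}|,$$

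with $\xi_\varphi=0$ where $[\varphi]=0$. If $\mu_n$ is regular, (3.7) shows that for every $\phi$, random or not,

$$|R_\varphi(\phi)|\le C\int[\varphi]\,\xi_\varphi\,D\phi\,dx.\tag{3.8}$$

**Lemma 3.3.** *For bounded deterministic $\varphi,\psi$ the following hold w.h.p., with constants independent of $\varphi$ and $\psi$.*

*(a) $\xi_\varphi\le C\omega$ and $|\mathcal M\varphi-\mathcal L_\varepsilon\varphi|\le C\omega\Lambda_\varphi/\varepsilon$.*

*(b) $\|\xi_\varphi\|_{x,r}\le C\sqrt\tau\,r^{-1/4}$ for all $x\in\Omega$ and $r\ge\varepsilon$.*

*(c) $|R_\varphi(\psi)|\le CN^{-1}\int\Lambda_\varphi[\psi]\,dx+Cn^{\varsigma-1/2}\|[\varphi][\psi]\|_2$.*

*Proof.* (a) For $x\in Q$ we have $|k_\varphi(x,\cdot)|\le C\varepsilon^{-d-1}[\varphi]$ and $k_\varphi(x,x)=0$. Let $Z_{Q'}(x)=\int_{Q'}k_\varphi(x,y)\,d\tilde\mu(y)$. By (A.2) and the Mecke formula, w.h.p. $|Z_{Q'}|\le C\omega[\varphi]/\varepsilon$ at all data points. Now $(\mathcal L_n-\mathcal L_\varepsilon)\varphi=\sum_{Q'}Z_{Q'}$ and

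$$Y_{QQ'}=\int_QZ_{Q'}\,d\mu_n+\int_Q\int_{Q'}k_\varphi(x,y)\,d\mu(y)\,d\tilde\mu(x).$$

Applying (A.2) to the last integral and to $\int_Q\mathcal L_\varepsilon\varphi\,d\tilde\mu$ proves (a).

(b) Substitute $\mu_n=\mu+\tilde\mu$ in the definition of $\xi_\varphi$. Lemma A.1 shows that its value on $Q$ has $L^q(\mathbb P)$ norm at most $C_qN^{-1/2}$ for every $q$. This value depends only on the points in $Q^*$. It suffices to consider centers $x$ and dyadic $r\le C$, and for these Lemma A.2 gives

$$\|\xi_\varphi\|_{x,r}^2\le \frac CN\big(1+n^\varsigma(\varepsilon/r)^{d/2}\big)\le\frac CN+Cr^{-1/2}\frac{n^\varsigma\varepsilon^{1/2}}N.$$

Finally, $n^\varsigma\varepsilon^{1/2}/N=\varepsilon^{1/2-d\varsigma}N^{\varsigma-1}\le\tau^{5/4}$.

(c) For $\phi=\psi$, the summands in (3.7) are local and have $L^q(\mathbb P)$ norms at most $C_q\varepsilon^dN^{-1/2}[\varphi][\psi]$. By Lemma A.2, the second term in (c) bounds $|R_\varphi(\psi)-\mathbb ER_\varphi(\psi)|$.

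The first term of (3.6) has mean zero by the Mecke formula. In the second we may subtract the $\mu$-average of $\psi$ from $\bar\psi_Q$ without changing the mean. Conditioning on the number of points in $Q$ shows that the difference has $L^2(\mathbb P)$ norm at most $C\varepsilon[\psi]N^{-1/2}$. The other factor has norm at most $C\varepsilon^{d-1}\Lambda_\varphi N^{-1/2}$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

### 3.3 Corrector bounds

The residual (3.8) has size $N^{-1/2}$. We now show that it can be removed by a correction of size only $\tau$.

Fix a smooth $\zeta\ge0$, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Let $\zeta_{x,h}$ be the multiple of $\zeta((\cdot-x)/h)$ with $\int\zeta_{x,h}\,d\mu=1$, and put $e_h(x)=\int\zeta_{x,h}\,\bar e\,d\mu$. *Scales* are integer powers of $2$ in $[\varepsilon,\bar r]$, where $\bar r$ is a fixed power of $2$ larger than $2\operatorname{diam}\Omega$. Thus $\zeta_{x,\bar r}\equiv1$.

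**Proposition 3.4.** *Let $\varphi$ be deterministic with $[\varphi]\le C$. Then w.h.p. there is $e:\Omega_n\to\mathbb R$ with*

$$\mathcal L_n(\varphi-e)=\mathcal M\varphi,\qquad \int\bar e\,d\mu=0,\qquad \max_{\Omega_n}|e|\le C\tau,\qquad \|De\|_2\le C\sqrt\tau.$$

*Moreover, for every scale $r\ge C\varepsilon$ and every $x\in\Omega_n\cap Q$,*

$$|e(x)-e_r(z_Q)|\le C\big(\tau r^{1/4}+\sqrt{\varepsilon\tau}\big).\tag{3.9}$$

*Proof.* The graph is connected and $R_\varphi(1)=0$, so there is a unique normalized $e$ with $\mathcal E_n(e,\cdot)=R_\varphi$. Let $\alpha$ be a small power of $2$ and let $A\ge1/\alpha$ be large, both to be chosen. Let $r_0$ be the least scale above $A\varepsilon$, and set

$$M=\sup\{r^{1/4}\|De\|_{x,r}:x\in\Omega,\ r\ge r_0\}<\infty.$$

There are four steps.

*1. Dual functions.* Take scales $r\ge r_0$ and $h,h'\in[\alpha r,2r]$, and centers $x,x'$ with $|x-x'|\le Cr$. Let $f=\zeta_{x,h}-\zeta_{x',h'}$ and solve

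$$-\tfrac\sigma2\rho\Delta_\rho\psi=f\ \text{ in }\Omega,\qquad\partial_{\mathbf n}\psi=0\ \text{ on }\partial\Omega.\tag{3.10}$$

There are at most $Cn^3$ such functions, so we may assume that Lemma 3.3 holds for $\varphi$ and all of them.

For $p=8d$, Morrey's inequality gives $|\int f\phi\,d\mu|\le Cr^{7/8}\|\nabla\phi\|_p$. Hence $\|\nabla\psi\|_{p'}\le Cr^{7/8}$. Write $s=r+|y-x|$. We have $|f|+r|\nabla f|\le C_\alpha r^{-d}1_{s\le Cr}$, so the local Schauder estimate on $\Omega\cap B(y,cs)$ gives

$$|\nabla\psi(y)|+s|\nabla^2\psi(y)|\le C_\alpha r^{7/8}s^{1/8-d}.$$

The same bound holds for $[\psi]$. By (3.1) and (3.2),

$$|\mathcal L_\varepsilon\psi|\le C_\alpha r^{7/8}s^{-7/8-d},\qquad|\mathcal L_\varepsilon\psi-f|\le C_\alpha r^{7/8}s^{-7/8-d}\big(\varepsilon/s+1_{\partial_{2\varepsilon}\Omega}\big).$$

*2. Duality.* By symmetry, $R_\varphi(\psi)=\mathcal E_n(e,\psi)=R_\psi(e)+\int e\,\mathcal M\psi\,d\mu_n$. Both $f$ and $\mathcal L_\varepsilon\psi$ have $\mu$-mean zero. So for any constant $a$,

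$$\int f\bar e\,d\mu=R_\varphi(\psi)-R_\psi(e)-\int(e-\bar e)\mathcal L_\varepsilon\psi\,d\mu_n-\int(\bar e-a)(\mathcal L_\varepsilon\psi-f)\,d\mu.\tag{3.11}$$

Let $a$ be the mean of $\bar e$ on $\Omega\cap B(x,r)$. Telescoping (3.5) gives $\|\bar e-a\|_{x,s}\le CMs^{3/4}$ for $s\ge r$. Split the integrals into dyadic shells $s=2^ir$, and use (3.8), (3.4) and the Cauchy–Schwarz inequality. The last three terms of (3.11) are then bounded by $C_\alpha Mr^{7/8}$ times

$$\sum_ss^{-1/8}\|\xi_\psi\|_{x,s},\qquad\sum_s\varepsilon s^{-9/8},\qquad\sum_ss^{-1/8}(\varepsilon/s)^{1/2},$$

respectively. By Lemma 3.3(a) and (b),

$$|e_h(x)-e_{h'}(x')|\le|R_\varphi(\psi)|+C_\alpha Mr^{3/4}\Big(\min\{\omega,\sqrt\tau\,r^{-1/4}\}+\sqrt{\varepsilon/r}\Big).\tag{3.12}$$

We also have

$$|R_\varphi(\psi)|\le C_\alpha\min\{\sqrt\tau\,r^{3/4},\ \tau r^{1/4}\}.\tag{3.13}$$

The first bound follows from (3.8), Lemma 3.3(b) and the same decomposition into shells. For the second, Lemma 3.3(c) gives $C_\alpha(r^{7/8}/N+n^{\varsigma-1/2}r^{1-d/2})$, and

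$$n^{\varsigma-1/2}r^{1-d/2}\le n^\varsigma N^{-1/2}\varepsilon=\varepsilon^{1/4}\,\varepsilon^{3/4-d\varsigma}N^{\varsigma-1/2}\le r^{1/4}\tau.$$

*3. The bound on $M$.* Take $h=h'=\alpha r$. Applying (3.5) on boundedly overlapping balls of radius comparable to $h$ shows that $\bar e$ differs from $\sum_Qe_h(z_Q)1_Q$ by at most $Ch\|De\|_{x,C'r}\le C\alpha Mr^{3/4}$ in the norm $\|\cdot\|_{x,Cr}$. The oscillation of the latter function on $B(x,Cr)$ is controlled by (3.12) and (3.13). We insert these bounds in Lemma 3.2, with $F=C\xi_\varphi$, and take the supremum over centers and scales. This gives

$$M\le C\alpha M+C_\alpha\big(\sqrt\tau+(\omega+A^{-1/2})M\big).$$

Choose $\alpha$ small, and then $A$ and $K$ large. It follows that $M\le C\sqrt\tau$, and in particular $\|De\|_2\le C\sqrt\tau$.

*4. The uniform bound.* Now (3.12) and (3.13) give $|e_r(x)-e_{2r}(x)|\le C\tau r^{1/4}$ at every center. Summing over scales, $|e_{r_0}(x)-e_r(x)|\le C\tau r^{1/4}$.

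Since $r_0\asymp\varepsilon$, we have $De\le C\sqrt\tau\,\varepsilon^{-1/4}$ everywhere. So the $\mu_n$-average of $|e-e_{r_0}(z_Q)|$ over $Q^*$ is at most $C\sqrt\tau\,\varepsilon^{3/4}$. Also $|\mathcal L_ne|\le C/\varepsilon$, so for $x\in\Omega_n\cap Q$ the value $e(x)$ is within $C\varepsilon$ of the weighted average over its neighbors. This proves (3.9), and $r=\bar r$ gives $|e|\le C\tau$. $\square$

### 3.4 The averaged problem

From here until the proof of Theorem 2.1 we assume $C_0\varepsilon\le\ell\le1$, with $C_0$ a large constant. Let $v$ solve

$$-\Delta_\rho v+\ell^{-2}1_{\widetilde\Omega}(v-g)=0\ \text{ in }\Omega\qquad\text{(Model 1)},$$

$$\Delta_\rho v=0\ \text{ in }\Omega,\qquad\ell\,\partial_{\mathbf n}v+v=g\ \text{ on }\partial\Omega\qquad\text{(Model 2)}.$$

**Lemma 3.5.** *We have $|v-u|\le C\ell$ and $|\nabla v|\le C$. In Model 1, $|\nabla^2v|\le C$ near $\partial\Omega$, and in Model 2, $|\nabla^2v|\le C/\ell$. Moreover $\|v-u-\ell w_1\|_\infty=o(\ell)$ as $\ell\to0$.*

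*Proof.* Let $w=v-u$.

*Model 2.* Here $\Delta_\rho w=0$ and $\ell\partial_{\mathbf n}w+w=\ell j$, so $|w|\le\ell\|j\|_\infty$ by the maximum principle. Schauder estimates for $\ell^{-1}w(x_0+\ell\,\cdot)$ give the derivative bounds. Since $j\in C^{1,\alpha}$, we have $w_1\in C^1(\overline\Omega)$. The Robin data of $w-\ell w_1$ are $-\ell^2\partial_{\mathbf n}w_1$, so $|w-\ell w_1|\le C\ell^2$.

*Model 1.* Let $\mathcal A=-\Delta_\rho+\ell^{-2}1_{\widetilde\Omega}$, and let $\mathsf s$ be surface measure on $\partial\widetilde\Omega$. The operator $\mathcal A^{-1}$ preserves order, $\mathcal A^{-1}1_{\widetilde\Omega}=\ell^2$, and

$$\mathcal Aw=j\,\mathsf s+1_{\widetilde\Omega}\Delta_\rho g.$$

Let $\tilde t\in C^2(S)$ be positive in $\widetilde\Omega$ and equal to the distance to $\partial\widetilde\Omega$ near that surface. For $h\in C^3(S)$ put $B_h=\ell\,\mathcal H(he^{-\tilde t/\ell})$. Differentiating in $\widetilde\Omega$ and computing the jump of the normal derivative gives

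$$\mathcal AB_h=(h+O_h(\ell))\,\mathsf s+O_h(1)1_{\widetilde\Omega}.$$

For $h=1$ the term $O_h(\ell)$ is absent, since $B_1$ is constant outside $S$. Thus $\mathcal A^{-1}\mathsf s\le C\ell$. Consequently

$$|w|\le C\ell,\qquad |w-B_h|\le C\ell\|j-h\|_\infty+C_h\ell^2.$$

Approximating $j$ uniformly by $h$ gives the expansion.

Within distance $\ell$ of $S$ we have $|v-g|\le C\ell$ and $|\Delta_\rho(v-g)|\le C/\ell$. Outside $S$ we have $\Delta_\rho w=0$. Local estimates on balls of radius $c\ell$ therefore bound $\nabla v$. Schauder estimates at unit scale bound $\nabla v$ and $\nabla^2v$ near $\partial\Omega$. $\square$

The labels act on the unlabeled points through a potential $W$, whose mean we call $V$:

$$W(x)=\frac1{n\varepsilon^2}\sum_{y\in\Gamma_n}\eta_\varepsilon(x-y),\qquad V(x)=\varepsilon^{-2}\int\eta_\varepsilon(x-y)b(y)\,d\mu(y).$$

Let $S^*$ be the union of the cells within distance $3\varepsilon$ of $S$. Put $\widehat V=V_*1_{S^*}$, where $V_*=\ell^{-2}$ in Model 1 and $V_*=(\varepsilon\ell)^{-1}$ in Model 2. Then $\varepsilon^2V_*\le1/C_0$, and

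$$V\le C\widehat V,\qquad V\ge cV_*\ \text{ within }\varepsilon/2\text{ of }S,\qquad\int_Qb\,d\mu\le C\varepsilon^2\int_Q\widehat V\,dx.\tag{3.14}$$

We fix $C_0\ge10$ so large that $\int_Qb\,d\mu\le\mu(Q)/2$ for all $Q$.

**Lemma 3.6.** *Let $\nu$ be regular. Then $H=\mathcal L^\nu+V$ has an order preserving inverse on bounded functions, and $H^{-1}V=1$. Suppose that $h\ge0$, and that for each cell $Q$ there is a cell $Q'$ within distance $C\varepsilon$ whose $\nu$-average satisfies $\bar h_{Q'}\ge\overline{|f|}_Q$. Then*

$$|H^{-1}f|\le C\varepsilon^2|f|+CH^{-1}h.$$

*In particular, $H^{-1}\widehat V\le C$.*

*Proof.* Write $H=\mathsf d-\mathsf K$, where $\mathsf d\asymp\varepsilon^{-2}$ is a function and $\mathsf Kf=\varepsilon^{-2}\eta_\varepsilon*(f\nu)$. The cells form a connected graph and $V\ge cV_*$ on some cell, so a power of $\mathsf d^{-1}\mathsf K$ is a strict contraction. The Neumann series gives the first assertions.

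Let $\Pi f=\mathsf K(f/\mathsf d)$. Then $H^{-1}f=f/\mathsf d+H^{-1}\Pi f$, and hence $H^{-1}\Pi^ih\le H^{-1}h$ for every $i$. On cells adjacent to $Q'$ we have $\Pi h\ge c\bar h_{Q'}$. Following chains, $|\Pi f|\le C\Pi^ih$ for a fixed $i$, which proves the estimate. The last claim follows from (3.14), with $h=CV$. $\square$

**Lemma 3.7.** *Let $F:[0,\infty)\to[-C,C]$ be supported in $[0,3]$ with $\int F=0$. There is $\Theta$ with $|\Theta(r)|\le Ce^{-c_1r}$, where $c_1>0$, such that*

$$\int_0^\infty J(r-s)(\Theta(r)-\Theta(s))\,ds=F(r)\qquad\text{for }r\ge0.$$

*Proof.* Let $E(T)=\frac12\iint_{[T,\infty)^2}J(r-s)(\Theta(r)-\Theta(s))^2\,dr\,ds$. Since $J\ge c$ near $0$, the variance of a function on an interval of bounded length is controlled by its energy on that interval. So the functions with $E(0)<\infty$, modulo constants, form a Hilbert space on which $F$ acts boundedly. The Riesz theorem gives a solution with $E(0)\le C$.

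For $T\ge1$, test the equation with $(\Theta-a)1_{[T+2,\infty)}$, where $a$ is the mean of $\Theta$ on $[T,T+4]$. Pairs that straddle $T+2$ lie in $[T,T+4]^2$, so

$$E(T+4)\le E(T+2)\le C\big(E(T)-E(T+4)\big).$$

Thus $E$ decays exponentially. After subtracting a constant from $\Theta$, so does $\|\Theta\|_{L^2(T,T+4)}$. The equation then defines $\Theta$ at every point and gives the pointwise bound. $\square$

**Proposition 3.8.** *The solution of $\mathcal L_\varepsilon v_\varepsilon+V(v_\varepsilon-g)=0$ in $\Omega$ satisfies $|v_\varepsilon-v|\le C\varepsilon$.*

*Proof.* Let $H=\mathcal L_\varepsilon+V$, so that $Hv_\varepsilon=Vg$.

*Model 1.* Let $\Sigma_r=\{\operatorname{dist}(\cdot,\partial\widetilde\Omega)\le r\}$. By the definition of $\ell$,

$$V=\frac{\sigma}{2C_\eta\ell^2}\,\eta_\varepsilon*(\rho1_{\widetilde\Omega}).$$

Away from $\partial_{2\varepsilon}\Omega$, (3.1) gives $\mathcal L_\varepsilon v=-\ell^{-2}\lambda_\varepsilon*(\rho1_{\widetilde\Omega}(v-g))+O(\varepsilon)$. The kernels $\lambda$ and $\frac\sigma{2C_\eta}\eta$ have the same integral. Using Lemma 3.5 and (3.2), we find

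$$|Hv-Vg|\le C\big(\varepsilon+\varepsilon\widehat V+1_{\partial_{2\varepsilon}\Omega}+\ell^{-1}1_{\Sigma_{2\varepsilon}}\big).$$

It therefore suffices to show

$$H^{-1}1\le C,\qquad H^{-1}1_{\partial_{2\varepsilon}\Omega}\le C\varepsilon,\qquad H^{-1}1_{\Sigma_{2\varepsilon}}\le C\varepsilon\ell.\tag{3.15}$$

Choose $0\le\theta\in C^2(\overline\Omega)$ with $-\Delta_\rho\theta=1$ outside $\widetilde\Omega$ and $\partial_{\mathbf n}\theta=1$ on $\partial\Omega$. This is possible with a smooth compensating source inside $\widetilde\Omega$. By (3.1) and (3.2),

$$H\theta\ge c+c\varepsilon^{-1}1_{\partial_{\varepsilon/2}\Omega}-C1_{\partial_{2\varepsilon}\Omega}-C\widehat V.$$

Apply $H^{-1}$. Lemma 3.6 gives $H^{-1}1_{\partial_{2\varepsilon}\Omega}\le C\varepsilon^2+CH^{-1}1_{\partial_{\varepsilon/2}\Omega}$, so the third term can be absorbed. This proves the first two bounds in (3.15).

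Next take $\theta=e^{-\tilde t/\ell}$ in $\widetilde\Omega$ and $\theta=1$ elsewhere. Then $-\Delta_\rho\theta=\ell^{-1}\mathsf s+O(\ell^{-2})1_{\widetilde\Omega}$, and (3.1) gives

$$H\theta\ge c(\varepsilon\ell)^{-1}1_{\Sigma_{\varepsilon/2}}-C\widehat V.$$

With Lemma 3.6 this proves the third bound.

*Model 2.* Here Lemma 3.6 gives $H^{-1}1_{S^*}\le C\varepsilon\ell$. The solution of $-\Delta_\rho\theta=1$ with zero boundary values satisfies $H\theta\ge c-C\widehat V$, so $H^{-1}1\le C$. For $\theta=e^{-c_1t/\varepsilon}$, (3.1) gives $-H\theta\ge c\varepsilon^{-2}\theta-C\varepsilon^{-2}1_{S^*}-C$. Hence

$$H^{-1}e^{-c_1t/\varepsilon}\le C\varepsilon\ell.\tag{3.16}$$

Let $\gamma_1(r)=\frac{\sigma\varepsilon}{2m\delta}\int_0^{\delta/\varepsilon}J(r-s)\,ds$. By the choice of $m$, we have $\int_0^\infty\gamma_1=\sigma/2=\int_0^\infty\gamma$. Applying (3.3) to $F=1_{[0,\delta/\varepsilon]}$ gives

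$$V=(\varepsilon\ell)^{-1}\big(\rho\,\gamma_1(t/\varepsilon)+f_0\big).$$

The error $f_0$ is bounded by $C$ and supported in $\{t\le4\varepsilon\}$. By the coarea formula, the cell averages of $|f_0|$ are $O(\varepsilon)$. So Lemma 3.6 gives $H^{-1}|f_0|\le C\varepsilon^2$.

Let $q=\partial_{\mathbf n}v$. By Lemma 3.5, $|q|\le C$ and $|\nabla q|\le C/\ell$. The Robin condition gives $v-g=-\ell q+O(\varepsilon)$ on $\{t\le4\varepsilon\}$. With (3.1) and (3.2) we obtain

$$Hv-Vg=\varepsilon^{-1}\rho q\,(\gamma-\gamma_1)(t/\varepsilon)+O\big(\varepsilon+\ell^{-1}1_{t\le4\varepsilon}+\varepsilon^{-1}|f_0|\big).$$

Take $\Theta$ from Lemma 3.7 with $F=\gamma_1-\gamma$. Freezing $q$ and $\rho$ and using (3.3), we find

$$H\big(\varepsilon q\,\Theta(t/\varepsilon)\big)=\varepsilon^{-1}\rho q\,(\gamma_1-\gamma)(t/\varepsilon)+O\big(\varepsilon+\ell^{-1}e^{-c_1t/\varepsilon}\big).$$

Add the two identities, so that the leading terms cancel, and apply $H^{-1}$. By (3.16) and the bounds on $H^{-1}1$ and $H^{-1}|f_0|$, we get $|v+\varepsilon q\Theta(t/\varepsilon)-v_\varepsilon|\le C\varepsilon$. $\square$

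### 3.5 Fluctuations of the labels

In this subsection and the next, $\nu=\frac1n\sum_{x\in X}\delta_x$, and $H=\mathcal L^\nu+V$ acts on functions on $X$. By the choice of $C_0$ and (A.2), $\nu$ is regular w.h.p. The operator $H$ is independent of $\Gamma_n$.

**Lemma 3.9.** *If $h$ is deterministic and $|h|\le1$ on $S^*$, then w.h.p. $\max_X|H^{-1}((W-V)h)|\le C\omega$.*

*Proof.* Condition on $X$, with $\nu$ regular, and fix $x_0\in X$. Let $G=H^{-1}(n1_{\{x_0\}})\ge0$, so that $H^{-1}f(x_0)=\int Gf\,d\nu$. Put

$$a_h(y)=\frac1{n\varepsilon^2}\int G(x)h(x)\eta_\varepsilon(x-y)\,d\nu(x),\qquad a=a_1.$$

Then $|a_h|\le a$ where $b>0$, and $n\int ab\,d\mu=H^{-1}V(x_0)=1$. Moreover

$$H^{-1}((W-V)h)(x_0)=\sum_{y\in\Gamma_n}a_h(y)-n\int a_hb\,d\mu.\tag{3.17}$$

We claim that

$$n\int a^ib\,d\mu\le i!\,(C/N)^{i-1}\qquad\text{for }i\ge2.\tag{3.18}$$

Given this, (A.1) bounds the log-moment generating function of (3.17) by $Cs^2/N$ for $|s|\le cN$. Chernoff's bound with $s=\pm\sqrt{N\log n}$ and a union bound over $x_0$ then prove the lemma.

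To prove (3.18), let $E_s$ be the union of the cells $Q$ such that $G\ge s$ on $X\cap Q^*$. Since $HG\ge0$, we have $G\ge c\bar G_Q$ on each cell adjacent to $Q$, where averages refer to $\nu$. Following chains gives

$$\{a\ge Cs/(n\varepsilon^2)\}\subset E_s.$$

For $\phi=\min\{G,s\}$ we have $\int\phi H\phi\,d\nu\le\int\phi HG\,d\nu\le s$. By (3.4) and (3.14), the interpolant $U=I\phi$ satisfies

$$U=s\ \text{ on }E_s,\qquad\int_\Omega\big(|\nabla U|^2+\widehat VU^2\big)dx\le Cs.\tag{3.19}$$

Suppose first that $d\ge3$. Either $\widehat V\ge1_{\widetilde\Omega}$ or $\widehat V\ge\varepsilon^{-1}1_{\partial_\varepsilon\Omega}$, so (3.19) and Friedrichs' inequality give $\|U\|_{H^1}^2\le Cs$. If $E_s$ contains a cell, the Sobolev inequality yields $s^2\varepsilon^{d-2}\le Cs$. Hence $a\le C/N$, and (3.18) follows.

Now let $d=2$, and set $d\varrho=\widehat V\,dx$. Then $\varrho(B(y,r))\le Cr/\ell$ for $r\le C\ell$. Cover $S^*$ by balls $B$ of radius $\ell$, centered in $S$, whose dilates $B'$ by a fixed large factor have bounded overlap. Each has $\varrho(B)\ge c$. Let $A_B$ be the integral in (3.19) restricted to $B'$, so that $\sum_BA_B\le Cs$. The potential estimate for Sobolev functions provides a constant $c_B$ with

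$$|U(x)-c_B|\le C\int_{\Omega\cap B'}\frac{|\nabla U(y)|}{|x-y|}\,dy\qquad\text{for }x\in\Omega\cap B.$$

For $E\subset B$, the Cauchy–Schwarz inequality and the growth bound on $\varrho$ then give

$$\Big(\int_E|U-c_B|\,d\varrho\Big)^2\le CA_B\iint_{E\times E}\log\frac{C\ell}{|x-x'|}\,d\varrho(x)\,d\varrho(x')\le CA_B\,\varrho(E)^2\log\frac C{\varrho(E)}.$$

Taking $E=B$ shows that $|c_B|\le C\sqrt{A_B}\le s/2$ for $s\ge C$. Taking $E=B\cap E_s$ then gives

$$\varrho(B\cap E_s)\le Ce^{-cs^2/A_B}\le CA_Be^{-c's}.$$

Summing over $B$ and using (3.14), we get $n\int_{\{a\ge Cs/N\}}b\,d\mu\le CNe^{-cs}$ for $s\ge C$. Integrating this tail, and using $n\int ab\,d\mu=1$ on the set where $a\le C/N$, proves (3.18). $\square$

### 3.6 Proof of the error bound

By Lemma 3.5 and Proposition 3.8,

$$[v_\varepsilon]\le C,\qquad|g-v_\varepsilon|\le C\ell\ \text{ on }S^*,\qquad\Lambda_{v_\varepsilon}\le C\varepsilon\ell\widehat V.\tag{3.20}$$

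From now on $e$ is the function given by Proposition 3.4 for $\varphi=v_\varepsilon$.

**Proposition 3.10.** *If $C_0\varepsilon\le\ell\le1$, then w.h.p.*

$$\max_X|u_n-v+e-\mathcal H_ne|\le C(\varepsilon+\ell\omega).$$

*Proof.* Let $H_W=\mathcal L^\nu+W$ and $\chi_0=H^{-1}(W-V)$. By Lemma 3.9, $|\chi_0|\le1/2$ for large $K$. In particular $W\not\equiv0$ on $X$, since otherwise $\chi_0=-1$. So $\mathcal H_n$ is well defined, and $H_W$ has an order preserving inverse with $H_W^{-1}W=1$.

From $H_W\chi_0=(W-V)(1+\chi_0)$ we get $V/2\le3W/2-H_W\chi_0$, and hence $H_W^{-1}V\le4$. For $\chi_1=H^{-1}\widehat V\in[0,C]$ we have $\widehat V=H_W\chi_1+(V-W)\chi_1$. Therefore

$$H_W^{-1}(W+\widehat V)\le C.\tag{3.21}$$

Let $z=u_n-v_\varepsilon+e-\mathcal H_ne$. On $\Gamma_n$ it equals $g-v_\varepsilon$, which varies by $O(\varepsilon)$ along edges. Thus on $X$,

$$\mathcal L_nz=H_Wz-W(g-v_\varepsilon)+O(\varepsilon)W.$$

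On the other hand, Lemma 3.3(a) and (3.20) give

$$\mathcal L_nz=-\mathcal Mv_\varepsilon=-V(g-v_\varepsilon)+O(\ell\omega)\widehat V\quad\text{on }X.$$

Let $\chi_2=H^{-1}((W-V)(g-v_\varepsilon))$, so that $|\chi_2|\le C\ell\omega$ by Lemma 3.9. Combining the last two displays,

$$H_W(z-\chi_2)=(V-W)\chi_2+O(\varepsilon)W+O(\ell\omega)\widehat V.$$

By (3.21), $|z|\le C(\varepsilon+\ell\omega)$ on $X$. Proposition 3.8 lets us replace $v_\varepsilon$ by $v$. $\square$

*Proof of Theorem 2.1.* On $\Gamma_n$ we have $|u_n-u|=|g-u|\le C\varepsilon\le C\ell$. If $\ell\ge C_0\varepsilon$, the bound on $X$ follows from Proposition 3.10, Lemma 3.5 and $\max|\mathcal H_ne|\le\max|e|\le C\tau$.

If $\ell<C_0\varepsilon$, discard labels independently so that the penetration length of the remaining ones is $C_0\varepsilon$. The corresponding solution $u_n'$ satisfies $|u_n'-u|\le C\tau$ on $\Omega_n$. The difference $u_n-u_n'$ is harmonic off $\Gamma_n$, and equals $g-u_n'=O(\tau)$ on $\Gamma_n$. The maximum principle completes the proof. $\square$

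## 4 The Leading Term

Proposition 3.10 and Lemma 3.5 already identify the term $\ell w_1$. It remains to find the limit of $Ne$. In this section a random quantity is called $o(a_n)$ if, for each $\iota>0$, it is at most $\iota a_n$ in absolute value w.h.p. for all large $n$.

Let $e_*$ have $\mu$-mean zero and satisfy

$$\frac\sigma2\int\rho^2\nabla e_*\cdot\nabla\psi\,dx=\kappa\int\rho\,\nabla u\cdot\nabla\psi\,dx\qquad\text{for all }\psi\in H^1(\Omega).\tag{4.1}$$

Since $u$ is Lipschitz, $e_*\in W^{1,p}(\Omega)$ for all $p<\infty$. In particular $e_*$ is continuous on $\overline\Omega$.

**Proposition 4.1.** *Suppose that $\varepsilon N\to0$, $N/\log n\to\infty$, $\ell\to0$ and $\varepsilon/\ell\to0$. Then $\max_{\Omega_n}|Ne+e_*|=o(1)$.*

*Proof.* Here $\tau\le2/N$ and $n\le\varepsilon^{-d-1}$, so $n^\varsigma\varepsilon^{d/2}\le\varepsilon^{3/4}$. By Lemma A.2, a sum over cells of local terms with moments $O(\varepsilon^da_n)$ equals its mean up to $o(a_n)$. We apply this to integrals that are polynomial in $\tilde\mu$, for which Lemma A.1 supplies the moments: each factor $\tilde\mu$ in place of $\mu$ gains $N^{-1/2}$. Write $\varphi=v_\varepsilon$. There are four steps.

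*1. Reduction.* For fixed $r$, the functions $Ne_r$ are uniformly Lipschitz because $|e|\le C/N$. By (3.9) and the continuity of $e_*$, it suffices to prove that $\int f(N\bar e+e_*)\,d\mu=o(1)$ for each fixed $f=\zeta_{x,r}-1$.

Let $\psi\in C^2(\overline\Omega)$ solve (3.10) for this $f$. Constants may now depend on $\psi$. The last two terms of (3.11) are $O(\sqrt{\varepsilon\tau})=o(1/N)$. By (3.20), $\int\Lambda_\varphi\le C\varepsilon/\ell\to0$, so Lemma 3.3(c) gives

$$R_\varphi(\psi)=o(1/N)+O(\varepsilon^{3/4}N^{-1/2})=o(1/N).$$

In view of (3.11) and (4.1), it remains to show that

$$NR_\psi(e)=\kappa\int\rho\,\nabla u\cdot\nabla\psi\,dx+o(1).\tag{4.2}$$

*2. An approximate corrector for $\psi$.* Let $\Phi(z)=-\int_{|z|}^\infty s\,\eta(se_1)\,ds$, so that $\nabla\Phi=z\eta$. Let $P$ denote convolution with $\eta/C_\eta$. For a fixed integer $L$ put

$$\mathbf h=C_\eta^{-1}\sum_{i=0}^{L-1}P^i\nabla\Phi,\qquad\Psi=P^L\Phi,\qquad\text{so that}\qquad z\eta-(C_\eta\mathbf h-\eta*\mathbf h)=\nabla\Psi.\tag{4.3}$$

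The field $\mathbf h$ is bounded, compactly supported and radial. Hence $\int\mathbf h\otimes z\,\eta\,dz=\kappa_L\mathrm{Id}$, and by Plancherel's theorem

$$\kappa_L=\frac1{d(2\pi)^d}\int\frac{|\nabla\hat\eta|^2}{C_\eta-\hat\eta}\Big(1-(\hat\eta/C_\eta)^L\Big)dy.$$

Since $|\hat\eta|<C_\eta$ away from $0$, dominated convergence gives $\kappa_L\to\kappa$ and $\|\Psi\|_{H^1}\to0$ as $L\to\infty$. Define

$$\chi(x)=\varepsilon\int\mathbf h_\varepsilon(x-y)\cdot\frac{\nabla\psi(y)}{\rho(y)}\,d\tilde\mu(y),\qquad\mathcal R(\phi)=R_\psi(\phi)-\mathcal E_n(\chi,\phi).$$

The equation for $e$ gives

$$R_\psi(e)=R_\varphi(\chi)+\mathcal R(e).\tag{4.4}$$

*3. The main term.* We use (3.6) with $\phi=\chi$. Its second term is at most

$$C\|\chi\|_{L^2(\mu_n)}\Big(\varepsilon^{-d}\sum_Q\Big(\int_Q\mathcal L_\varepsilon\varphi\,d\tilde\mu\Big)^2\Big)^{1/2}=O(\varepsilon N^{-1/2})\cdot o(\varepsilon^{-1}N^{-1/2}),$$

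because $\int\Lambda_\varphi^2\to0$. In its first term, replacing the outer measure $\mu_n$ by $\mu$ costs a cubic term in $\tilde\mu$, which is $O(N^{-3/2})$. What remains is within $o(1/N)$ of its mean,

$$\frac1N\iint_{\{y,\,y+\varepsilon z\in\Omega\}}\mathbf h(z)\cdot\nabla\psi(y)\;\eta(z)\,\frac{\varphi(y+\varepsilon z)-\varphi(y)}\varepsilon\,\rho(y+\varepsilon z)\,dy\,dz.$$

The difference quotients are bounded, and $\varphi\to u$ uniformly. For each $z$ they therefore converge weakly-$*$ to $z\cdot\nabla u$. Thus

$$NR_\varphi(\chi)=\kappa_L\int\rho\,\nabla u\cdot\nabla\psi\,dx+o(1).\tag{4.5}$$

*4. The remainder.* We claim that, with $C$ independent of $L$,

$$N|\mathcal R(e)|\le C\|\Psi\|_{H^1}+o(1).\tag{4.6}$$

Together with (4.4) and (4.5), this gives (4.2) on letting $L\to\infty$.

Let $\phi$ be the product of $e$ with a cutoff of slope $CN^{1/2}$ that vanishes within $N^{-1/2}$ of $\partial\Omega$ and equals $1$ beyond distance $2N^{-1/2}$. Note that $N^{-1/2}\gg\varepsilon$. Proposition 3.4 gives

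$$|\phi|\le C/N,\qquad\|D\phi\|_2+\|D(e-\phi)\|_2\le CN^{-1/2}.\tag{4.7}$$

The function $D(e-\phi)$ is supported in a deterministic collar of vanishing volume, over which $\int(\xi_\psi^2+(D\chi)^2)\,dx=o(1/N)$. By (3.8) and the Cauchy–Schwarz inequality, $\mathcal R(e-\phi)=o(1/N)$.

Set $Z=(\mathcal L_n-\mathcal L_\varepsilon)\psi-\mathcal L_\varepsilon\chi$, which is linear in $\tilde\mu$. We work on the set at distance at least $N^{-1/2}/2$ from $\partial\Omega$. Expanding $\psi$ and $\rho$ about the integration variable and using (4.3), we find

$$Z=\operatorname{div}\mathbf F+Z',\qquad\mathbf F(x)=\int\Psi_\varepsilon(x-y)\nabla\psi(y)\,d\tilde\mu(y).$$

Here $Z'(x)$ is the $\tilde\mu$-integral of a deterministic kernel bounded by $C_L\varepsilon^{-d}1_{|x-y|\le C_L\varepsilon}$. Computing variances gives

$$\|\mathbf F\|_2+\varepsilon\|Z\|_2+\varepsilon\|Z\|_{L^2(\mu_n)}\le\big(C\|\Psi\|_{H^1}+o(1)\big)N^{-1/2},\qquad\|Z'\|_2\le C_LN^{-1/2}.\tag{4.8}$$

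By (3.6),

$$\mathcal R(\phi-\bar\phi)=\int(\phi-\bar\phi)\big(Z-(\mathcal L_n-\mathcal L_\varepsilon)\chi\big)\,d\mu_n.$$

The function $(\mathcal L_n-\mathcal L_\varepsilon)\chi$ is quadratic in $\tilde\mu$, so its $L^2(\mu_n)$ norm is at most $C_L/(\varepsilon N)$. By (3.4), (4.7) and (4.8), $\mathcal R(\phi-\bar\phi)$ satisfies the bound in (4.6).

Finally, $\mathcal R(\bar\phi)=\mathcal E_n(\psi-\chi,\bar\phi)-\mathcal E_\varepsilon(\psi,\bar\phi)$. Substituting $\mu_n=\mu+\tilde\mu$ gives

$$\mathcal R(\bar\phi)=\int\bar\phi Z\,d\mu+\int\bar\phi\,\mathcal L_\varepsilon\psi\,d\tilde\mu+\frac12\sum_{Q,Q'}Y'_{QQ'}(\bar\phi_Q-\bar\phi_{Q'}),$$

where

$$Y'_{QQ'}=\iint_{Q\times Q'}k_\psi\,d\tilde\mu^{\otimes2}-\iint_{Q\times Q'}k_\chi\,d(\mu_n^{\otimes2}-\mu^{\otimes2}).$$

Each $Y'_{QQ'}$ is at least quadratic in $\tilde\mu$ and has moments $O(\varepsilon^{d-1}/N)$. So the sum is at most $C_L\|D\phi\|_2/N=o(1/N)$. The second integral is $O(\omega/N)=o(1/N)$, by (A.2) on each cell and $|\mathcal L_\varepsilon\psi|\le C$. The first integral equals

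$$\int(\bar\phi-I\phi)Z\,d\mu-\int\mathbf F\cdot\nabla(\rho I\phi)\,dx+\int I\phi\,Z'\,d\mu.$$

It satisfies the bound in (4.6) by (3.4), (4.7) and (4.8). $\square$

*Proof of Theorem 2.3.* By the Borel–Cantelli lemma, it is enough to prove (2.3) in the w.h.p. sense of this section. We divide the indices $n$ into three deterministic classes.

Suppose first that $1/N\le\sqrt{\varepsilon\ell}$. The assumption $\varepsilon=o(\ell+1/N)$ then forces $\tau=o(\ell)$. Since $\omega\to0$, (2.3) follows from Proposition 3.10, Lemma 3.5 and $|e|\le C\tau$. Along the remaining indices, the same assumption forces $\varepsilon N\to0$.

Suppose next that $\varepsilon N\to0$ and $\ell\ge\sqrt{\varepsilon/N}$. Then $\varepsilon/\ell\to0$, and Proposition 4.1 applies. Approximate $e_*$ by $C^3$ functions in $W^{1,p}$, $p>d$. Theorem 2.1 and the maximum principle give $\mathcal H_ne_*=\mathcal He_*+o(1)$ uniformly. By Proposition 3.10 and Lemma 3.5,

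$$u_n=u+\ell w_1+N^{-1}(e_*-\mathcal He_*)+o(\ell+1/N)\quad\text{on }X.$$

The function $e_*-\mathcal He_*$ vanishes on $S$ and satisfies (4.1) for all $\psi$ vanishing on $S$. Since $\Delta_\rho u=0$ implies $\operatorname{div}(\rho\nabla u)=-\nabla\rho\cdot\nabla u$, this is the weak form of (2.2). Hence $e_*-\mathcal He_*=w_2$.

Suppose finally that $\varepsilon N\to0$ and $\ell<\sqrt{\varepsilon/N}$. Discard labels independently until the penetration length is $\sqrt{\varepsilon/N}=o(1/N)$, and let $u_n'$ be the resulting solution. On $\Gamma_n$ we have $g-u=O(\varepsilon)$ and $w_2=o(1)$. With the previous case, this gives $u_n'=u+w_2/N+o(1/N)$ on all of $\Omega_n$, and $u_n'-g=o(1/N)$ on $\Gamma_n$. By the maximum principle $u_n-u_n'=o(1/N)$, which proves (2.3). $\square$

*Proof of Corollary 2.4.* Almost surely the unlabeled points become dense in $\Omega\setminus S$, and on the closure of this set $w_1$ and $w_2$ are fixed continuous functions. In case (i) they are linearly independent, because $w_2\not\equiv0$ vanishes on $\partial S$ and $w_1$ does not. This gives the lower bound. In case (ii) the maximum principle gives $\max_X|w_1|\to\max_{\partial S}|j|$, while the error on $\Gamma_n$ is $O(\varepsilon)=o(\ell)$. $\square$

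## 5 Conclusions

Down to a constant multiple of the connectivity scale, the uniform error of Laplacian learning is at most a constant times

1. $\varepsilon/\sqrt\beta+1/(n\varepsilon^d)$ in Model 1, and
2. $\varepsilon^2/(\beta\delta)+1/(n\varepsilon^d)$ in Model 2.

When $n\varepsilon^d\gg\log n$ and these quantities are small but large compared with $\varepsilon$, the error has the explicit leading term (2.3). The rates are then attained under the nondegeneracy conditions of Corollary 2.4.

Two cases are not settled here. If $\ell+1/N\asymp\varepsilon$, we prove the bound $C\varepsilon$ but do not identify its coefficient. If $\rho$ is constant, then $w_2=0$ and we show only that the second contribution is $o(1/N)$. The results of [1, 2] suggest that it is then absent altogether.

## Appendix A. Concentration Inequalities

Let $\mathcal P$ be a Poisson process with finite intensity measure $\pi$. We use two standard identities [15]. The first is the Mecke formula, $\mathbb E\sum_{x\in\mathcal P}F(x,\mathcal P)=\int\mathbb EF(x,\mathcal P\cup\{x\})\,d\pi(x)$. The second, for bounded $h$, is

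$$\log\mathbb E\exp\Big(\sum_{x\in\mathcal P}h(x)-\int h\,d\pi\Big)=\int(e^h-1-h)\,d\pi.\tag{A.1}$$

By (A.1) and Chernoff's bound, a deterministic $h$ supported in a ball of radius $C\varepsilon$ satisfies

$$\Big|\int h\,d\tilde\mu\Big|\le C\varepsilon^d\omega\|h\|_\infty\qquad\text{w.h.p.}\tag{A.2}$$

The same holds for the centered empirical measure of $X$.

**Lemma A.1.** *Let $h$ be deterministic and supported in $B^i$, where $B$ is a ball of radius $C\varepsilon$. Then for every $q<\infty$,*

$$\Big\|\int h\,d\tilde\mu^{\otimes i}\Big\|_{L^q(\mathbb P)}\le C_{q,i}\|h\|_\infty\big(\varepsilon^dN^{-1/2}\big)^i.$$

*Proof.* Take $q$ even. By (A.1), the first cumulant measure of $\tilde\mu$ vanishes, and the cumulant measure of order $l\ge2$ is $n^{1-l}\mu$ on the diagonal. So the $q$th moment is a sum over the partitions of $iq$ variables into blocks of size at least two. A partition with $p\le iq/2$ blocks contributes at most $C\|h\|_\infty^q\,n^{p-iq}\varepsilon^{dp}=C\|h\|_\infty^q\,\varepsilon^{diq}N^{p-iq}$. $\square$

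**Lemma A.2.** *Let $a\ge0$ be deterministic and equal to a constant $a_Q$ on each cell. Suppose that $T_Q$ depends only on the points within $C\varepsilon$ of $Q$, and that $\|T_Q\|_{L^q(\mathbb P)}\le C_q\varepsilon^da_Q$ for all $q<\infty$. Then w.h.p.*

$$\Big|\sum_Q(T_Q-\mathbb ET_Q)\Big|\le n^\varsigma\varepsilon^{d/2}\|a\|_{L^2(\Omega)}.$$

*Proof.* Split the cells into a bounded number of classes, within each of which the $T_Q$ are independent. For independent centered variables and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum Y_i\|_q\le C_q(\sum\|Y_i\|_q^2)^{1/2}$. The sum therefore has $L^q(\mathbb P)$ norm at most $C_q\varepsilon^{d/2}\|a\|_2$. Markov's inequality bounds the failure probability by $C_qn^{-\varsigma q}$, and $q$ is arbitrary. $\square$
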